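# Nearly Tight Bounds for Differentially Private ERM Based on One-Shot Data Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data perturbation randomizes the training records, trains on them as usual, and asks only that the final model be $(\epsilon,\delta)$-differentially private. We study the best worst-case accuracy of this paradigm when each record is perturbed once, by an arbitrary rule that does not see the other records. There are $n$ records with $d$ features, and $m\ge2$ parameters. The loss is smooth and strongly convex, with a gradient that is Lipschitz in the record.

For $\epsilon\le1$, $\delta\le1/n$ and $n\epsilon$ above a constant, we construct a loss on which every such private method, trained to precision $c/n^2$, has excess empirical risk
$$\Omega\left(\min\{(n\epsilon)^{-2/(d+1)},\ (\log n\epsilon)^{-2/m}\}\right).$$
An algorithm matches this bound within a factor $O(\log(2/\delta)^{2/(d+1)})$ whenever $\log(2/\delta)\le\sqrt{n\epsilon}$. All constants are independent of $d$ and $m$. For exact training, $m\ge3$ and $\delta\le1/(10n^2)$, the lower bound persists, with $m-1$ in place of $m$, when an arbitrary data-dependent rule selects the records to perturb.

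## 1. Introduction

A trained model can disclose the records it was trained on, and differential privacy (DP) (Dwork et al., 2006) is the standard way to limit this. For empirical risk minimization (ERM), the usual methods put noise on the output, the objective or the gradients (Chaudhuri et al., 2011; Bassily et al., 2014). On well-conditioned, smooth, strongly convex problems they achieve excess risk $O(m\log(1/\delta)/(n\epsilon)^2)$.

Kang et al. (2020) propose to put the noise on the training data instead. In contrast to local privacy, the perturbed records need not be private. Only the final model must be. They also propose a performance improving variant, in which the influence function decides which records receive noise. Their stated utility bound has order $m\log(1/\delta)\log n/(n\epsilon)^2$, and their Table 1 lists the same utility for both variants.

This paper asks how far the paradigm can be improved by a better noise distribution or a better selection rule. The answer is governed by
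$$r_{d,m}(\nu)=\min\{\nu^{-1/(d+1)},\ (\log\nu)^{-1/m}\}.$$
For the loss class of Section 2.1, with $\epsilon\le1$ and $n\epsilon$ above a constant, we prove the following.

1. For $m\ge2$ and $\delta\le1/n$, some loss forces excess risk $\Omega(r_{d,m}(n\epsilon)^2)$ on every private method that perturbs records separately and then trains to precision $c/n^2$. The noise may be non-Gaussian, depend on the record, and be correlated across records (Theorem 1).
2. Every loss in the class admits such a method with excess risk $O(r_{d,m}(\mu)^2)$, provided $\mu=n\epsilon/\log(2/\delta)\ge3$ (Theorem 2).
3. For exact training, $m\ge3$ and $\delta\le1/(10n^2)$, some loss forces excess risk $\Omega(r_{d,m-1}(n\epsilon)^2)$ even when the records to perturb are selected by looking at the whole dataset (Theorem 3).

Thus the exponent of $n$ in fixed dimension is $2/(d+1)$, not $2$. Moreover, the lower bound in Theorem 1 is an absolute constant as long as $n\epsilon\le\min\{e^d,e^{e^m}\}$. With enough features, the sample size must be doubly exponential in the number of parameters.

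These are worst-case bounds. The hard losses are built for the purpose and depend on $n$ and $\epsilon$. The bounds cover Algorithm 1 of Kang et al. when it is run to the stated precision, and the one-shot form of their selection step. They do not cover methods that adapt the noise to the current iterate, as their Algorithm 2 does.

Section 2 defines the model. Section 3 proves the two bounds for data perturbation, and Section 4 treats selection. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Preliminaries

Norms are Euclidean or operator norms, $B^d$ is the closed unit ball, and logarithms are natural. For $\nu\ge3$ we have $\nu^{-1/2}\le r_{d,m}(\nu)\le1$.

### 2.1. Empirical Risk Minimization

Raw records lie in $B^d$, and perturbed records may lie anywhere in $\mathbb R^d$. A loss $\ell:\mathbb R^d\times\mathbb R^m\to\mathbb R$ is *admissible* if:

- each $\ell(z,\cdot)$ is $\frac12$-strongly convex and $\frac32$-smooth;
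- $\|\nabla_\theta\ell(z,0)\|\le\frac12$ for $z\in B^d$;
- $\nabla_\theta\ell(z,\theta)$ is $1$-Lipschitz in $z$.

Write $L_D(\theta)=\frac1n\sum_i\ell(z_i,\theta)$, with minimizer $\theta^*(D)$ and minimum $L_D^*$. For raw data the minimizer lies in $B^m$, where the loss is $2$-Lipschitz. For every $D$ and $\theta$,
$$\tfrac12\|\theta-\theta^*(D)\|\le\|\nabla L_D(\theta)\|\le\tfrac32\|\theta-\theta^*(D)\|,\tag{1}$$
$$\tfrac14\|\theta-\theta^*(D)\|^2\le L_D(\theta)-L_D^*\le\tfrac34\|\theta-\theta^*(D)\|^2.\tag{2}$$
The *risk* of an algorithm $\mathcal A$ is the supremum over raw datasets of $\mathbb E[L_D(\mathcal A(D))-L_D^*]$.

Our hard losses have the form $\frac12\|\theta\|^2-\phi(z,\theta)$ with $\phi\in C^\infty$. Put
$$[\phi]=\sup_{z,\theta}\max\{\|\nabla_\theta\phi\|,\ \|\nabla_\theta^2\phi\|,\ \|\nabla_z\nabla_\theta\phi\|\}.$$
If $[\phi]\le\frac14$, the loss is admissible and every empirical minimizer has norm at most $\frac14$.

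### 2.2. Differential Privacy

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $P[\mathcal A(D')\in E]\le e^\epsilon P[\mathcal A(D)\in E]+\delta$ for all measurable $E$ and all $D,D'$ that differ in one position.

By induction, datasets that differ in at most $g$ positions satisfy
$$P[\mathcal A(D')\in E]\le e^{g\epsilon}\big(P[\mathcal A(D)\in E]+g\delta\big).\tag{3}$$

### 2.3. Perturbation Methods

**Definition 2.** A *data perturbation scheme* has a secret random seed $\omega$, independent of the data, and measurable maps $q_1,\dots,q_n$ with values in $\mathbb R^d$. It forms
$$\tilde D=(q_1(z_1,\omega),\dots,q_n(z_n,\omega)).$$
The scheme has *tolerance* $\kappa$ if its output $\mathcal A(D)$, a function of $D$ and $\omega$, always satisfies $\|\mathcal A(D)-\theta^*(\tilde D)\|\le\kappa$. It is *exact* if $\kappa=0$. Privacy is required of the output only.

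The maps may depend on the loss and on $n,\epsilon,\delta$. Examples include Gaussian noise of any variance, clipping, rounding, and replacement by dummy records. On our hard losses, full-batch gradient descent from a point of $B^m$ reaches tolerance $c/n^2$ in $O(\log n)$ steps.

## 3. Limits of Data Perturbation Based ERM

**Theorem 1.** *There are absolute constants $c\in(0,1)$ and $\nu_0$ with the following property. Let $d\ge1$, $m\ge2$, $0<\epsilon\le1$ and $n\epsilon\ge\nu_0$. There are an admissible $C^\infty$ loss and a finite set $F\subset B^d$ such that every data perturbation scheme with tolerance $c/n^2$ that is $(\epsilon,1/n)$-DP on $F^n$ satisfies*
$$\max_{D\in F^n}\mathbb E\|\mathcal A(D)-\theta^*(D)\|\ge c\,r_{d,m}(n\epsilon).$$
*In particular, its risk is at least $c^2r_{d,m}(n\epsilon)^2/4$.*

The loss has three kinds of records. A *table* record stores a string of signs, and a *pointer* record moves the minimizer to a place where one sign matters. An accurate scheme must therefore usually preserve a table record's identity. *Steering* records sweep the minimizer through a row of small windows, and inside window $j$ the model reveals the weight of table $j$ in the training set. To hide this weight, a scheme must turn many steering records into dummy tables, which again costs accuracy.

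### 3.1. The Loss

**Building blocks.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Define a *cutoff* and a *ramp* on the open ball $B(o,\rho)$ by
$$\chi_{o,\rho}(x)=\chi(\|x-o\|/\rho),\qquad b_{o,\rho,v}(x)=\langle v,x-o\rangle\,\chi_{o,\rho}(x).$$
The *core* of a ball is the concentric closed ball of half the radius. On the core, $\nabla b_{o,\rho,v}=v$. Because the cutoff is radial, there is a constant $K\ge1$, independent of dimension, with
$$\|\nabla\chi_{o,\rho}\|\le K/\rho,\qquad\|\nabla b_{o,\rho,v}\|\le K\|v\|,\qquad\|\nabla^2b_{o,\rho,v}\|\le K\|v\|/\rho.\tag{4}$$

A ball of radius $R$ in $\mathbb R^p$ contains $k$ disjoint open balls of radius $\rho=Rk^{-1/p}/4$. Indeed, by volume, a maximal $2\rho$-separated subset of its core has at least $k$ points.

**Parameters.** Set $\eta=10^{-6}K^{-2}$, and take $\nu_0\ge10^6$ sufficiently large in terms of $\eta$. Write
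$$\nu=n\epsilon,\quad r=r_{d,m}(\nu),\quad g=\lceil1/\epsilon\rceil,\quad h=\lfloor n/2\rfloor,\quad M=2\lceil16\log\nu\rceil.$$
Let $N$ be an even integer in $[\eta\nu r/2,\eta\nu r]$. It exists because $\nu r\ge\sqrt\nu$. Then
$$N^{-1/d}\ge r,\qquad \eta nr/2\le gN\le2\eta n,\qquad M^{-1/d-1/m}\ge r/18.\tag{5}$$
The first claim follows from $\nu r\le r^{-d}$, and the second from $1\le g\epsilon\le2$. For the third, if $d\ge\log M$, use $M^{-1/d}\ge1/3$ and $M^{-1/m}\ge(36\log\nu)^{-1/m}\ge r/6$. Otherwise $r\le\nu^{-1/(1+\log M)}\le M^{-2}$ for $\nu\ge\nu_0$.

**Signs.** There is an $N\times M$ sign matrix $(s_{jk})$ with zero row and column sums whose rows satisfy
$$\langle s_j,s_l\rangle\le M/2\qquad(j\ne l).\tag{6}$$
To see this, draw a uniform $\frac N2\times\frac M2$ sign matrix $\Sigma$. By Hoeffding's inequality, two distinct rows have inner product exceeding $M/4$ in absolute value with probability at most $2e^{-M/16}\le2\nu^{-2}$. There are at most $\nu^2/8$ pairs, so some $\Sigma$ has no such pair. Take $\begin{pmatrix}\Sigma&-\Sigma\\-\Sigma&\Sigma\end{pmatrix}$.

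**Parameter space.** Let $R=\eta^2M^{-1/d}$ and $\rho=RM^{-1/m}/4$. Choose $M$ disjoint *cells* $B(o_k,\rho)\subset B(0,R)$. Put
$$\tau=\frac\eta{8N},\quad u_j=\frac\eta2+(2j-1)\tau,\quad v_k=\frac n{n-h}o_k,\quad\beta=\eta^4r,\quad\gamma=\frac{\eta^3}n.$$
The $N$ *windows* $B(u_je_1,\tau)$ are disjoint and lie in the slab $\eta/2\le\theta_1\le3\eta/4$. By (5),
$$\beta\le\eta\rho,\qquad\gamma\le\eta\tau,\qquad\max\{\beta,\gamma\}\le\eta r.\tag{7}$$

**Data space.** The ball $B^d$ contains four disjoint open balls of radius $\frac14$. It therefore contains the following mutually disjoint balls.

| Kind | Centers | Radius | Cutoffs |
|---|---|---|---|
| Steering | $x_+,x_-$ | $1/4$ | $a_+,a_-$ |
| Pointer | $p_1,\dots,p_M$ | $M^{-1/d}/16$ | $a'_1,\dots,a'_M$ |
| Table | $x_1,\dots,x_N$ | $N^{-1/d}/16$ | $a_1,\dots,a_N$ |

Let $F$ be the set of centers. At every $z\in\mathbb R^d$, these cutoffs are nonnegative and sum to at most $1$. Define $\ell=\frac12\|\theta\|^2-\phi$, where
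$$\begin{aligned}\phi(z,\theta)={}&\eta\big(a_+(z)-a_-(z)\big)\theta_1+\sum_{k}a'_k(z)\,b_{0,\eta/4,v_k}(\theta)\\&+\sum_{j}a_j(z)\Big[\sum_{k}b_{o_k,\rho,\beta s_{jk}e_1}(\theta)+b_{u_je_1,\tau,\gamma e_2}(\theta)\Big].\end{aligned}$$

At most one cutoff is active at each $z$, and the ramps in each bracket live on disjoint balls. By (4), (5) and (7), the three kinds of terms have, respectively:

- gradients at most $\eta$, $2KR$ and $K\eta r$;
- Hessians at most $0$, $8K\eta$ and $K\eta$;
- mixed derivatives at most $4K\eta$, $32K^2\eta^2$ and $16K^2\eta$.

Hence $[\phi]\le\frac18$, and $\ell$ is admissible.

### 3.2. Proof of the Lower Bound

A scheme might try to make the minimizer skip some windows, or linger in the few that it protects. The next lemma limits both.

**Lemma 1.** *Let $\lambda>0$ and $\Delta\ge0$. Suppose $U_0,\dots,U_n$ satisfy $U_t-U_{t-1}\le\lambda$ and $U_n-U_0\ge\lambda n(1-\Delta)$.*

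*(a) A closed interval of length $l$ inside $[U_0,U_n]$ contains $U_t$ for at least $\lfloor l/\lambda\rfloor$ indices $t$.*

*(b) A union of $k$ intervals of length $l$ contains $U_t$ for at most $k(l/\lambda+2)+n\Delta+1$ indices $t$.*

*Proof.* For $y\in[U_0,U_n]$, the first $t$ with $U_t\ge y$ has $U_t\in[y,y+\lambda)$. For (a), apply this to $\lfloor l/\lambda\rfloor$ levels spaced by $\lambda$, starting at the left endpoint.

Part (b) is trivial if $\Delta\ge1$. Otherwise use the levels $U_0+i\lambda$ for integers $0\le i\le n(1-\Delta)$. They give at least $n(1-\Delta)$ indices whose values lie in distinct intervals of a grid of mesh $\lambda$. An interval of length $l$ contains at most $l/\lambda+2$ of these values, and at most $n\Delta+1$ indices remain. ∎

*Proof of Theorem 1.* Let $c=\eta^5/2$, so that the tolerance $\kappa$ is at most $\gamma/(12n)$. Put
$$\alpha=\max_{D\in F^n}\mathbb E\|\theta^*(\tilde D)-\theta^*(D)\|,$$
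and suppose that $\alpha\le\eta^5r$. By (1), every $D\in F^n$ satisfies
$$\mathbb E\|\nabla L_{\tilde D}(\theta^*(D))\|\le\tfrac32\alpha.\tag{8}$$

**Step 1: table records keep their identity.** Consider the dataset with $x_j$ in positions $1,\dots,h$ and $p_k$ elsewhere. The cells lie in the core of $B(0,\eta/4)$. So the minimizer is $o_k+\frac hn\beta s_{jk}e_1$, which lies in the core of cell $k$. On that core, $\partial_{\theta_1}\phi(z,\theta)$ equals $\beta\sum_la_l(z)s_{lk}$ plus a term that depends on $z$ but not on $k$.

Define
$$P_{jl}=\frac1h\sum_{i\le h}\mathbb E\,a_l(q_i(x_j,\omega)).$$
These numbers are nonnegative, and $\sum_lP_{jl}\le1$. The first coordinate of (8) gives
$$\Big|\frac{h\beta}n\Big(\sum_lP_{jl}s_{lk}-s_{jk}\Big)+f_j+f'_k\Big|\le\tfrac32\alpha.$$
Here $f_j$ collects the remaining terms from the first $h$ positions and does not depend on $k$. The number $f'_k$ collects $-(o_k)_1$ and all terms from the other positions, and does not depend on $j$.

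Multiply the expression inside the absolute value by $s_{jk}$ and average over $j,k$. The zero row and column sums remove $f_j$ and $f'_k$. Since $h\ge n/3$,
$$\frac1N\sum_{j,l}P_{jl}\frac{\langle s_j,s_l\rangle}M\ge1-\frac{9\alpha}{2\beta}\ge\frac78.$$
By (6), the left side is at most $(1+\bar p)/2$, where $\bar p=\frac1N\sum_jP_{jj}$. Thus $\bar p\ge\frac34$.

Since $g\le h$, averaging gives a set $I\subseteq\{1,\dots,h\}$ of size $g$ for which the variables
$$X_j=\sum_{i\in I}a_j(q_i(x_j,\omega))\in[0,g]$$
satisfy $\frac1N\sum_j\mathbb EX_j\ge\frac34g$. It follows that
$$\sum_jP[X_j\ge g/2]\ge N/2.\tag{9}$$

**Step 2: steering records produce few dummies.** Write $y_i^\pm=q_i(x_\pm,\omega)$ and
$$\Delta=\frac1n\sum_i\big[(1-a_+(y_i^+))+(1-a_-(y_i^-))\big].$$
The dataset $(x_+,\dots,x_+)$ has minimizer $\eta e_1$, near which all ramps vanish. For this dataset,
$$\partial_{\theta_1}L_{\tilde D}(\eta e_1)\ge\frac\eta n\sum_i(1-a_+(y_i^+)).$$
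The dataset $(x_-,\dots,x_-)$ is symmetric. So (8) and Markov's inequality give
$$\mathbb E\Delta\le3\alpha/\eta\le3\eta^4r,\qquad P[\Delta>1/8]\le1/4.\tag{10}$$

Call $j$ *covered*, for a given $\omega$, if $\sum_i[a_j(y_i^+)+a_j(y_i^-)]\ge g/4$. These sums total at most $n\Delta$ over all $j$. Hence at most $4n\Delta/g$ indices are covered.

**Step 3: the windows reveal table weights.** For any perturbed dataset, let
$$U=\frac\eta n\sum_i(a_+-a_-)(\tilde z_i),\qquad W_j=\sum_ia_j(\tilde z_i).$$
On the core of window $j$,
$$\nabla L_{\tilde D}(\theta)=\theta-Ue_1-\tfrac\gamma nW_je_2.\tag{11}$$
Consequently, if either $\theta^*(\tilde D)$ or $Ue_1+\frac\gamma nW_je_2$ lies in this core, the two points are equal.

For $0\le t\le n$, let $D_t$ have $x_+$ in its first $t$ positions and $x_-$ elsewhere. Let $D_{t,j}$ be $D_t$ with the positions in $I$ replaced by $x_j$. Run the scheme on all these datasets with the same seed, and let $U_t$ be the value of $U$ for $\tilde D_t$. Since $a_++a_-\le1$,
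$$U_t-U_{t-1}\le\frac{2\eta}n,\qquad U_n-U_0\ge2\eta(1-\Delta),\qquad\min\{U_n,-U_0\}\ge\eta(1-2\Delta).$$
Lemma 1 therefore applies with $\lambda=2\eta/n$, and $\tau/\lambda=n/(16N)$. Consider the disjoint sets
$$E_j=\{\theta:\ \|\theta-u_je_1\|\le\tau/3,\ \ \theta_2\ge g\gamma/(3n)\}.$$

*With the table records present.* Suppose that $|U_t-u_j|\le\tau/8$ and $X_j\ge g/2$. Passing from $D_t$ to $D_{t,j}$ changes $U$ by at most $2\eta g/n\le32\eta\tau$, and gives $g/2\le W_j\le n$. By (7) and (11), the output is within $\tau/8+34\eta\tau\le\tau/3$ of $u_je_1$. Its second coordinate is at least $g\gamma/(2n)-\kappa\ge g\gamma/(3n)$. Hence $\mathcal A(D_{t,j})\in E_j$.

If $\Delta\le\frac18$, then $[U_0,U_n]\supseteq[\eta/2,3\eta/4]$. For every $j$, Lemma 1(a) then supplies at least $\lfloor n/(64N)\rfloor\ge n/(128N)$ indices with $|U_t-u_j|\le\tau/8$. By (9) and (10),
$$\sum_{t,j}P[\mathcal A(D_{t,j})\in E_j]\ge\frac n{128N}\cdot\frac N4=\frac n{512}.\tag{12}$$

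*With the table records absent.* If $\mathcal A(D_t)\in E_j$, then $\theta^*(\tilde D_t)$ is in the core of window $j$. By (11), $|U_t-u_j|\le\tau/2$ and $W_j\ge g/3-1/12\ge g/4$. In particular, $j$ is covered. The sets $E_j$ are disjoint, so Lemma 1(b), (5) and (10) give
$$\begin{aligned}\sum_{t,j}P[\mathcal A(D_t)\in E_j]&\le\mathbb E\Big[\frac{4n\Delta}g\Big(\frac n{16N}+2\Big)+n\Delta+1\Big]\\&\le\frac{n^2}{gN}\mathbb E\Delta+1\le6\eta^3n+1.\end{aligned}\tag{13}$$

**Step 4: contradiction.** Apply (3) to $D_{t,j}$ and $D_t$ with $\delta=1/n$, and sum over $t,j$. We have $g\epsilon\le2$ and $(n+1)Ng/n\le4\eta n$. Thus (12) and (13) imply
$$n/512\le e^2(6\eta^3n+1+4\eta n).$$
This is false for $\eta\le10^{-6}$ and $n\ge10^6$.

Therefore $\alpha>\eta^5r$, and on some dataset the expected error of the output is at least $\alpha-c/n^2\ge cr$. The risk bound follows from (2) and Jensen's inequality. ∎

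**Remark 1.** The proof uses only that the cutoff weights of a perturbed record are nonnegative and sum to at most $1$. It therefore also applies when each record contributes the average loss of any number of perturbed copies.

### 3.3. A Nearly Matching Scheme

The upper bound adapts the rounding and privacy blanket idea of Balle et al. (2019). Call $y_0,\dots,y_{J-1}\in B^d$ a *$\zeta$-cover* if every $z\in B^d$ has a representative $y_l$ with
$$\sup_{\theta\in B^m}\|\nabla_\theta\ell(z,\theta)-\nabla_\theta\ell(y_l,\theta)\|\le\zeta.$$

> **Algorithm 1: Round and Pad**
>
> **Input:** a dataset $D$, a $\zeta$-cover, and $k=\lceil(2/\epsilon)\log(2/\delta)\rceil$.
>
> 1. If $2k(J-1)>n$, overwrite every record with $y_0$ and go to step 5.
> 2. Replace each record by its first representative.
> 3. Draw independent $\xi_1,\dots,\xi_{J-1}\in\{0,\dots,2k\}$ with $P[\xi_l=x]\propto e^{-\epsilon|x-k|/2}$.
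> 4. For $1\le l<J$, overwrite the $l$-th block of $2k$ positions with $\xi_l$ copies of $y_l$ and $2k-\xi_l$ copies of $y_0$.
> 5. Return $\theta^*(\tilde D)$ for the resulting dataset $\tilde D$.

**Theorem 2.** *Let $d,m\ge1$, $0<\epsilon\le1$, $0<\delta<1$ and $\mu=n\epsilon/\log(2/\delta)\ge3$. For every admissible loss, Algorithm 1 with a suitable cover is an exact $(\epsilon,\delta)$-DP data perturbation scheme with risk at most $C\,r_{d,m}(\mu)^2$, where $C$ is absolute.*

*Proof.* **Privacy.** If step 1 applies, the output is constant. Otherwise it is determined by the counts of $y_1,\dots,y_{J-1}$. Count $l$ is the count outside the blocks plus $\xi_l$. Changing one record changes at most two counts, each by one.

A unit shift changes each probability in the law of $\xi_l$ by a factor of at most $e^{\epsilon/2}$, except at one endpoint. That endpoint has mass at most $e^{-\epsilon k/2}\le\delta/2$. Basic composition over the two counts gives $(\epsilon,\delta)$-DP.

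**Utility.** At most $2kJ\le8nJ/\mu$ records are overwritten, and each of their gradients changes by at most $2$. Hence $\|\nabla L_{\tilde D}(\theta^*(D))\|\le\zeta+16J/\mu$. By (1) and (2), the risk is at most
$$3(\zeta+16J/\mu)^2.\tag{14}$$
We use the better of two covers.

First, a Euclidean net of $B^d$ is a cover with $J\le(3/\zeta)^d$ for $\zeta\le3$. Taking $\zeta=3\mu^{-1/(d+1)}$ makes (14) $O(\mu^{-2/(d+1)})$.

Second, there is always a cover with $\log J\le(65/\zeta)^m$, by the argument of Kolmogorov and Tikhomirov (1959). One point suffices if $\zeta\ge2$. Otherwise put $\rho=\zeta/5$, and take maximal $\rho$-separated sets $\mathcal N\subset B^m$ and $\Gamma\subset\mathbb R^m$, with $0\in\mathcal N$. Then $|\mathcal N|\le(3/\rho)^m$. Since $B^m$ is connected, so is the graph that joins points of $\mathcal N$ at distance at most $2\rho$.

Encode $z$ by rounding $\nabla_\theta\ell(z,\theta)$ to $\Gamma$ at every $\theta\in\mathcal N$. There are at most $(4/\rho)^m$ choices at $0$. Rounded values at adjacent vertices differ by at most $5\rho$, so each further vertex of a spanning tree allows at most $11^m$ choices. The logarithm of the number of codes is therefore at most
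$$m\log(4/\rho)+(3/\rho)^m\,m\log11\le(13/\rho)^m.$$
Records with the same code have gradients within $2\rho+3\rho=\zeta$ throughout $B^m$. One record per realized code gives the cover.

Taking $\zeta=65(\frac12\log\mu)^{-1/m}$ gives $J\le\sqrt\mu$ and makes (14) $O((\log\mu)^{-2/m})$. ∎

**Remark 2.** If $\delta\le1/n$ and $\log(2/\delta)\le\sqrt{n\epsilon}$, then $\log\mu\ge\frac12\log(n\epsilon)$. Theorems 1 and 2 then differ by a factor $O(\log(2/\delta)^{2/(d+1)})$. If also $d\ge\log(n\epsilon)$, the optimal worst-case risk is $\Theta((\log n\epsilon)^{-2/m})$, with absolute constants.

## 4. Limits of the Performance Improving Method

### 4.1. Influence Function and Selection

Kang et al. measure the contribution of a record by its influence $\frac1nH^{-1}\nabla_\theta\ell(z,\theta^*)$, where $H$ is the empirical Hessian (Koh & Liang, 2017). Records of small influence are left unchanged. Such a decision depends on the whole dataset, so Theorem 1 does not apply to it. We now allow every selection rule.

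**Definition 3.** A *selective scheme* has a seed and maps $q_i$ as in Definition 2, together with a measurable rule $S(D,\omega)\subseteq\{1,\dots,n\}$. It replaces $z_i$ by $q_i(z_i,\omega)$ for $i\in S(D,\omega)$, keeps the other records, and returns the exact empirical minimizer.

The rule may use a non-private pre-trained model. It may even inspect the realized noise.

**Theorem 3.** *Let $d\ge1$, $m\ge3$, $0<\epsilon\le1$, $\delta\le1/(10n^2)$ and $n\epsilon\ge\nu_1$, where $\nu_1$ is an absolute constant. There are an admissible $C^\infty$ loss and a distribution on datasets such that every $(\epsilon,\delta)$-DP selective scheme:*

*(i) selects all $n$ records with probability at least $1-1/(5n)$ under that distribution;*

*(ii) has risk at least $c^2r_{d,m-1}(n\epsilon)^2/16$.*

### 4.2. A Loss That Exposes Unperturbed Records

We give each record a tag and write the tags into the digits of one extra parameter. A smooth loss has to interpolate between tags, and a scheme could use the intermediate values to blur the digits. To prevent this, a record will contribute an intermediate value only when $\theta_1$ falls in one very short interval.

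Write the model as $(\theta,w)\in\mathbb R^{m-1}\times\mathbb R$. Take $\phi$, $F$ and $\ell$ from Section 3.1 with $m-1$ parameters, and set $T=10n^2(n2^n+3n)$.

In the core of the data ball around each $x\in F$, choose $T$ disjoint balls with centers $x^1,\dots,x^T$. Then $\phi(x^t,\cdot)=\phi(x,\cdot)$. Let $\pi_t$ be the sum, over $x\in F$, of the cutoffs of the balls around $x^t$. At every $z$, at most one $\pi_t(z)$ is nonzero.

Choose $\sigma>0$ so small that
$$\phi_1=\sigma\theta_1\sum_{t=1}^Tt\,\pi_t(z)\qquad\text{satisfies}\qquad[\phi_1]\le\frac c{4n^2}.$$
Let $\xi=\sigma/(3n)$, and let $\psi$ be a smooth function equal to $0$ on $(-\infty,0]$ and $1$ on $[\xi,\infty)$. Put
$$f(z,u)=\sum_{t=1}^T(n+1)^{-t}\,\psi\big(u-3+6\pi_t(z)\big),\qquad\phi_2=\sigma'w\,\chi_{0,2}(\theta,w)\,f(z,\theta_1).$$
The function $\phi_2$ is smooth and compactly supported, so we can choose $\sigma'>0$ with $[\phi_2]\le\sigma/(12n)$. The new loss is
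$$\ell'=\tfrac12\|(\theta,w)\|^2-\phi-\phi_1-\phi_2.$$

Since $\sigma\le[\phi_1]$, we have $[\phi_1+\phi_2]\le c/(2n^2)$. So $\ell'$ is admissible and its minimizers have norm at most $\frac14$. By (1), its minimizer $(\hat\theta,\hat w)$ on any dataset is within $c/n^2$ of $(\theta^*,0)$, where $\theta^*$ is the minimizer for $\ell$ on that dataset. Stationarity in $w$ gives
$$\hat w=\frac{\sigma'}n\sum_if(z_i,\hat\theta_1).\tag{15}$$

For $|u|\le1$, we have $f(x^t,u)=(n+1)^{-t}$. For arbitrary $z$ and $|u|\le1$, the value $f(z,u)$ is $0$ or one of the numbers $(n+1)^{-t}$, unless $u$ lies in a certain open interval of length $\xi$. Call this interval the *front* of $z$.

### 4.3. What Privacy Requires

Let $\Lambda_t$ be the set of numbers $\frac{\sigma'}n\sum_{s=1}^Tk_s(n+1)^{-s}$, where the $k_s$ are nonnegative integers with $\sum_sk_s\le n$ and $k_t\ge1$. Finite expansions in base $n+1$ are unique, so each real number lies in at most $n$ of the sets $\Lambda_t$.

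**Lemma 2.** *Fix $x\in F$ and any $n-1$ points of $\mathbb R^d$. For all but at most $n-1$ values of $t$, the minimizer on these points together with $x^t$ has $\hat w\in\Lambda_t$.*

*Proof.* Without $\phi_2$, the objective is $G(\theta,w)-\sigma t\theta_1/n$, where $G$ is strongly convex, $\frac32$-smooth and independent of $t$. Apply co-coercivity,
$$\langle\nabla G(y)-\nabla G(y'),y-y'\rangle\ge\tfrac23\|\nabla G(y)-\nabla G(y')\|^2,$$
to the minimizers for two distinct tags. Their first coordinates differ by at least $2\sigma/(3n)$.

By (1), restoring $\phi_2$ moves each minimizer by at most $\sigma/(6n)$. The values of $\hat\theta_1$ for distinct tags are thus at least $\xi$ apart, and each of the $n-1$ fronts contains at most one of them. For every other tag, (15) gives $\hat w\in\Lambda_t$. ∎

*Proof of Theorem 3(i).* Fix a position $i$, a point $x\in F$, and the raw records at the other positions. Let $D^t$ have $x^t$ in position $i$.

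For a fixed seed, the other training records take one of at most $2^{n-1}$ configurations, and this list does not depend on $t$. Apply Lemma 2 to each configuration. Outside a set of at most $n2^n$ tags, $i\notin S(D^t,\omega)$ implies that the released $\hat w$ lies in $\Lambda_t$.

Each $D^t$ differs from $D^1$ in at most one position. Therefore
$$\begin{aligned}\frac1T\sum_tP[i\notin S(D^t,\omega)]&\le\frac{n2^n}T+\frac1T\sum_t\Big(e^\epsilon P_{D^1}[\hat w\in\Lambda_t]+\delta\Big)\\&\le\frac{n2^n+en}T+\delta\le\frac1{5n^2}.\end{aligned}$$

For any $D\in F^n$, let $D^{\rm tag}$ be obtained by giving each record an independent uniform tag. A union bound over positions yields
$$P\big[S(D^{\rm tag},\omega)\ne\{1,\dots,n\}\big]\le\frac1{5n}.\tag{16}$$
This proves (i). ∎

### 4.4. Utility

*Proof of Theorem 3(ii).* Define a scheme $\mathcal B$ on $F^n$ that draws the tags, applies $q_i$ to every tagged record, and returns the $\theta$-part of the minimizer for $\ell'$. With the tags included in its seed, $\mathcal B$ is a data perturbation scheme for $\ell$ with tolerance $c/n^2$.

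Let $\mathcal A$ be the selective scheme. Using the same tags on adjacent datasets shows that $D\mapsto\mathcal A(D^{\rm tag})$ is $(\epsilon,\delta)$-DP. By (16), its $\theta$-part equals $\mathcal B(D)$ except with probability $1/(5n)$. Hence $\mathcal B$ is $(\epsilon,\delta')$-DP with
$$\delta'=\delta+\frac{1+e}{5n}\le\frac1n.$$

Put $r=r_{d,m-1}(n\epsilon)$. Theorem 1 gives $D\in F^n$ with $\mathbb E\|\mathcal B(D)-\theta^*(D)\|\ge cr$. All outputs have norm at most $\frac14$, and the $\ell'$-minimizer on $D^{\rm tag}$ is within $c/n^2$ of $(\theta^*(D),0)$. So the expected distance of $\mathcal A(D^{\rm tag})$ from that minimizer is at least
$$cr-\frac1{10n}-\frac c{n^2}\ge\frac{cr}2.$$
The last inequality holds for $\nu_1$ large, since $r\ge n^{-1/2}$. Fix tags attaining at least this average, and apply (2) and Jensen's inequality. ∎

**Remark 3.** Under $\ell'$, every record has influence of norm at most $1/n$, yet privacy forces the rule to select all of them with high probability. Unlike Theorem 1, this argument reads very small digits of the model and uses exact training.

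**Remark 4.** Kang et al. assume in their first theorem that $\|\nabla_z\nabla_\theta\ell\|$ is bounded below, and they scale their noise by this quantity. To meet that assumption, add a feature $z_0$, a parameter $\theta_0$, and the term $\frac12\theta_0^2-\frac14z_0\theta_0$ to either hard loss. The loss stays admissible. Its mixed derivative is block diagonal with operator norm exactly $\frac14$, so their variance rule becomes constant.

Restricting to raw data with $z_0=0$ and discarding the new coordinates turns any scheme for this loss into one for the original loss, with no larger risk. Both lower bounds thus hold under their assumption, at the cost of one more feature and one more parameter.

Table 1 compares the bounds, each under the hypotheses of its theorem.

**Table 1.** Worst-case excess empirical risk, with $\mu=n\epsilon/\log(2/\delta)$.

| Method | Risk |
|---|---|
| Gaussian output perturbation | $O(m\log(1/\delta)/(n\epsilon)^2)$ |
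| Bound stated by Kang et al. (2020) | $O(m\log(1/\delta)\log n/(n\epsilon)^2)$ |
| Any data perturbation scheme (Theorem 1) | $\Omega(\min\{(n\epsilon)^{-2/(d+1)},(\log n\epsilon)^{-2/m}\})$ |
| Round and Pad (Theorem 2) | $O(\min\{\mu^{-2/(d+1)},(\log\mu)^{-2/m}\})$ |
| Any selective scheme (Theorem 3) | $\Omega(\min\{(n\epsilon)^{-2/(d+1)},(\log n\epsilon)^{-2/(m-1)}\})$ |

## 5. Related Work

The closest positive result is due to Fukuchi et al. (2017). For quadratic losses, they perturb each record's coefficient vectors and match the accuracy of objective perturbation. They leave other losses open. Theorem 1 rules out an extension to all admissible losses if the perturbed records are passed to the original loss. The general lower bounds of Bassily et al. (2014) apply to data perturbation, but decay as $n^{-2}$ in the strongly convex case.

In the single-message shuffle model, the whole multiset of perturbed records must be private. Optimal summation rates in that model were found by Balle et al. (2019) for scalars and by Asi et al. (2024) for vectors. For the mean in fixed dimension, the squared error has order $n^{-1-2/(d+2)}$. Those lower bounds use access to all the messages, so they do not apply when only the model is released. Our tests share with Asi et al. the counting idea that one output can point to only a few candidate records. Here that information has to be recovered from a single minimizer.

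Exponential dependence on dimension is known for non-interactive locally private optimization (Smith et al., 2017; Dagan & Feldman, 2020). There each message must be private and the learner is unrestricted, so the model is incomparable with ours. Splitting the data into pointers and tables follows the pointer-chasing separations for local privacy (Joseph et al., 2020).

Designing a training objective so that the parameters carry information about the records is an idea used by Song et al. (2017) and by Annamalai (2024). Section 4 implements it with a smooth, strongly convex loss, against a scheme that knows the loss. Carlini et al. (2022) showed empirically that removing the most vulnerable records exposes others. Theorem 3(i) is a worst-case statement in a similar spirit.

## 6. Conclusions

For smooth, strongly convex losses with gradients Lipschitz in the record, and in the parameter range of Theorem 1 and Remark 2, one-shot data perturbation has optimal worst-case risk
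$$\min\{(n\epsilon)^{-2/(d+1)},(\log n\epsilon)^{-2/m}\}$$
up to a factor $O(\log(2/\delta)^{2/(d+1)})$. Under the assumptions of Theorem 3, data-dependent selection can improve this expression at most by replacing $m$ with $m-1$.

Approaching the central rate therefore requires leaving this setting, for example by using more structure in the loss, adapting the perturbation during training, or adding noise in the optimizer. We leave open the exact dependence on $\delta$, the gap between $m-1$ and $m$, and the power of selection when training is inexact.
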